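# Identifiability of hidden non-reversible diffusions sampled at a fixed rate

Claude

*Autonomous unpublished manuscript*

We study hidden Markov models in which an elliptic diffusion on a compact manifold is observed at equally spaced times through one noisy real-valued function. The manifold, its dimension, the generator, the function and the noise level are all unknown, and reversibility is not assumed. For every real analytic model satisfying an explicit condition on three derivatives of the function at its maximum, and for all but countably many sampling intervals, the law of the observations determines the state space, the transition kernel, the diffusion matrix and the function, up to a change of coordinates. The drift is determined up to a periodic symmetry of the generator. Generic smooth models are identified completely. We deduce that maximum likelihood recovers the hidden manifold, and we determine the kernel of the Fisher information.

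*Keywords:* aliasing; asymptotic normality; consistency; diffusion processes; hidden Markov models; identifiability

## 1. Introduction

Likelihood theory for hidden Markov models with a continuous state space is conditional on two hypotheses. Douc and Matias (2001) obtain consistency provided that different parameters give different stationary laws to the observations (their Assumption 4). They obtain asymptotic normality provided that the limiting Fisher information is invertible (their Assumption 11). Douc *et al.* (2004; 2011) weakened the other conditions, and Douc (2005) reduced the second hypothesis to a finite number of observations. Neither hypothesis can be read from the coefficients of a model. In their first example, $Y_n=h(X_n)+\text{noise}$, Douc and Matias identify the noise variance. They are then left with the question of when the law of $\{h(X_n)\}$ determines that of $\{X_n\}$.

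For finite state spaces this question goes back to Blackwell and Koopmans (1957), and identifiability is now well understood (Petrie 1969; Allman *et al.* 2009; Alexandrovich *et al.* 2016). For continuous state spaces, the general results we know of require one observation to be sensitive to the whole state. Hu and Shum (2012) assume injective conditional expectation operators, and Wang *et al.* (2026) an invertible observation map. The closest result, due to Gassiat *et al.* (2020), removes an unknown additive noise. When $h$ is not injective, it yields the distribution of the signal $h(X)$ but not that of $X$. For deterministic dynamics, one generic scalar function suffices (Takens 1981). The stochastic version of Stark *et al.* (2003) works for a given realization of the driving noise, and Garcia *et al.* (2026) propose to estimate drift and diffusion in delay coordinates.

Sampling at a fixed rate brings a second obstacle, aliasing: the data see the eigenvalues of the generator only modulo $2\pi i$ (Phillips 1973). Even for fully observed diffusions, the usual remedy is to assume reversibility (Hansen and Scheinkman 1995; Gobet *et al.* 2004; Nickl 2024).

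We treat both obstacles together, with one scalar observation, one sampling interval and no reversibility. Our main result, Theorem 1, describes exactly which non-redundant models produce a given law. They arise by changing coordinates, and by adding to the drift a symmetry whose flow is the identity after one sampling interval. The competing model may live on any compact manifold, and need not be analytic, generic or close to the true one. We also prove the infinitesimal version of this statement. The two hypotheses above then become conditions on the coefficients. We do not treat the countably many resonant sampling intervals, and we give no nonparametric rates.

The difficulty is that the linear correspondence between two models with the same law need not be bounded, and aliasing prevents it from matching their generators. We show that it is nevertheless continuous on Taylor series at the maximum of $h$. There the two generators act on one space and commute. A commutator identity, propagated along a Hamilton–Jacobi equation, shows that their difference is a differential operator. A heat trace estimate then shows that it is a vector field.

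Section 2 contains the identifiability theorem, the consistency of the maximum likelihood estimator and two examples. Section 3 deals with the Fisher information and asymptotic normality. The longer proofs are collected in four appendices.

## 2. Identifiability and consistency

Let $M$ be a compact connected manifold without boundary, of dimension $d\ge1$. Manifolds and coefficients are $C^\infty$. The generator of an elliptic diffusion $\{X_t\}$ on $M$ can be written $L=\Delta_g+b$, where $g$ is a Riemannian metric and $b$ a vector field. We take the sampling interval as the unit of time and observe

$$Y_n=h(X_n)+\sigma\varepsilon_n, \tag{1}$$

where $h:M\to\mathbb R$, $\sigma>0$, and the $\varepsilon_n$ are independent standard Gaussian variables, independent of $X$. A *model* is a collection $\theta=(M,g,b,h,\sigma)$. Its *law* is the stationary law of $\{Y_n\}$. Objects attached to a second model $\theta'$ carry a prime.

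Write $P_t=e^{tL}$ and $Q=P_1$. The kernel $Q$ has a smooth positive density, as does its invariant probability $\nu$, and both depend smoothly on the coefficients. Put $\langle v,u\rangle=\int vu\,d\nu$. Transposes for this bilinear form are denoted by a star, so that $L^*$ generates the reversed diffusion. A function is identified with the operator of multiplication by it, and $\mathrm{ad}_AK=[A,K]=AK-KA$. With $\Gamma(f,u)=g(\nabla f,\nabla u)$,

$$[[L,f],u]=2\Gamma(f,u). \tag{2}$$

Spaces are complexified when eigenvalues are involved. For $\mu\ne0$, let $\Pi_\mu$ be the Riesz projection of the compact operator $Q$ at $\mu$. Its range $E_\mu$ is finite-dimensional, and is the sum of the generalized eigenspaces of $L$ for the eigenvalues $\lambda$ with $e^\lambda=\mu$. Let $\mathcal E$ be the algebraic sum of the $E_\mu$. The resolvent set of a compact operator is connected, so its closed invariant subspaces are stable under its Riesz projections.

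For a polynomial $w$ in two non-commuting variables, put $u_w=w(h,Q)1$ and $v_w=w(h,Q^*)1$. These functions form vector spaces $\mathcal U$ and $\mathcal V$.

**Definition 1.** *A model is* minimal *if $\mathcal U$ and $\mathcal V$ are dense in $L^2(\nu)$. It is* single-peaked *if $h$ attains its maximum at only one point $x_0$ and has a non-singular Hessian there. It is* admissible *if it has at least one of these two properties.*

Some such restriction is needed, since an unobserved independent component can be appended to any model. It is mild, because single-peaked functions are open and dense on every $M$.

**Definition 2.** *An* alias field *of $\theta$ is a vector field $V$ which commutes with $L$ and whose flow at time one is the identity. A model $\theta'$ is a* copy *of $\theta$ if $\sigma'=\sigma$ and some diffeomorphism $M'\to M$ carries $(g',b',h')$ to $(g,b+V,h)$, with $V$ an alias field.*

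Since $e^{L+V}=Q$, a copy has the same transition kernel, up to the diffeomorphism, and hence the same law. The flow of $V$ preserves $g$ and $b$. So $V=0$ unless the diffusion has a continuous symmetry.

**Assumption 1.** *The model is single-peaked. The eigenvalues of the Hessian of $h$ at $x_0$, relative to $g$, are distinct. For each eigenvector $\xi$, the third derivative of $s\mapsto h(\exp_{x_0}s\xi)$ at $0$ is non-zero.*

**Assumption 2.** *No two distinct eigenvalues of $L$ differ by an element of $2\pi i\mathbb Z$.*

**Assumption 3.** *$M$, $g$, $b$ and $h$ are real analytic.*

Assumption 2 is the sampling condition of Kalman *et al.* (1963). It holds for every reversible diffusion. For an arbitrary $L$, it holds for $cL$ for all but countably many $c>0$, that is, for all but countably many sampling intervals. The other assumptions do not depend on the sampling interval.

Analyticity can be traded for genericity. Let $\Phi=(\Phi_1,\Phi_2,\dots)$ list $h$ and all its iterated brackets $\Gamma(h,h)$, $\Gamma(h,\Gamma(h,h)),\dots$, in an order common to all models. Let $\mathcal A$ be the algebra of polynomials in the $\Phi_i$. Call the model *separating* if $\Phi^{-1}(\Phi(x))=\{x\}$ for all $x$ in an open set of full measure. In that case $\mathcal A$ is dense in $L^2(\nu)$, by the Stone–Weierstrass theorem on $\Phi(M)$. These brackets are the functions that iterated quadratic variations would reveal in continuous time, an idea familiar from filtering with perfect observations (Joannides and LeGland 1997).

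Let $\mathcal R$ be the ring of formal power series at $x_0$, let $\mathfrak m$ be its maximal ideal, and let $\mathrm ju\in\mathcal R$ be the Taylor series of $u$. We use the $\mathfrak m$-adic topology. Thus a linear operator $K$ on $\mathcal R$ is continuous if each coefficient of $Ku$ depends on finitely many coefficients of $u$. Both $h$ and $L$ act continuously on $\mathcal R$. We shall study the equations

$$[L,K]=0,\qquad \mathrm{ad}_h^3K=0. \tag{3}$$

**Assumption 3′.** *(i) The model is separating. (ii) The multiples of $L$ are the only differential operators with coefficients in $\mathcal R$ which satisfy (3) and $K1=0$.*

**Proposition 1.** *(i) Under Assumptions 1 and 3, the model is separating.*

*(ii) For every $(M,g)$, Assumptions 1 and 3′(i) hold for a residual set of $h\in C^\infty(M)$. For each such $h$, Assumption 3′(ii) holds for an open dense set of smooth drifts $b$.*

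The proof is in Appendix D.

### 2.1. Sampling and minimality

The next two lemmas are variations on Keldysh's completeness argument. They are proved in Appendix A.

**Lemma 1.** *Let $F(t)$, $t\ge0$, be a finite sum of terms of the form $\langle v,P_tu\rangle$ or $\int_0^t\langle v,P_{t-s}DP_su\rangle\,ds$. Here $u,v\in L^2$, and in the second form $u$ is smooth and $D$ is a differential operator of order at most two. Different terms may come from different models. The Laplace transform $\tilde F$ extends meromorphically to $\mathbb C$, and $F=0$ in each of the following cases:*

*(i) $\tilde F$ has no pole;*

*(ii) all terms come from one generator satisfying Assumption 2, and $F$ vanishes on the integers.*

**Lemma 2.** *(i) $\mathcal E$ is dense in $L^2$. (ii) A $Q$-stable subspace of $C^\infty(M)$ which is dense in $L^2$ is dense in $C^\infty(M)$. (iii) An element of $\mathcal E$ whose Taylor series vanishes at some point is zero.*

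**Proposition 2.** *A separating model satisfying Assumption 2 is minimal.*

*Proof.* Let $v$ annihilate $\mathcal U$. The function $\langle v,P_{t_1}hP_{t_2}h\cdots P_{t_m}h1\rangle$ vanishes when the $t_i$ are integers. By Lemma 1(ii), applied to one variable at a time, it vanishes for all $t_i\ge0$. Differentiating at the origin shows that $v$ annihilates every $w(h,L)1$. By (2), these functions include $\mathcal A$, so $v=0$. The reversed model gives the statement for $\mathcal V$. □

### 2.2. Comparison of two models at their peaks

**Proposition 3.** *Let $\theta$ be minimal and single-peaked, and let $\theta'$ be an admissible model with the same law. Then $\theta'$ is minimal and single-peaked, $\sigma'=\sigma$, $d'=d$, and $\langle v_w,u_{\bar w}\rangle=\langle v'_w,u'_{\bar w}\rangle$ for all $w,\bar w$. Moreover, there is a real linear homeomorphism $T:\mathcal R\to\mathcal R'$ such that $T1=1$, $Th=h'T$ and*

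$$T\,\mathrm j\Pi_\mu u_w=\mathrm j\Pi'_\mu u'_w\qquad\text{for all }w\text{ and all }\mu\ne0. \tag{4}$$

The proof, in Appendix B, rests on the fact that each term of a Laplace expansion at the peak is a bilinear form of finite rank.

By Lemma 2(iii), we may identify the elements of $\mathcal E$ and $\mathcal E'$ with their Taylor series. Minimality gives $\Pi_\mu\mathcal U=E_\mu$ and $\Pi'_\mu\mathcal U'=E'_\mu$. So (4) shows that $T$ maps $E_\mu$ onto $E'_\mu$, and that $TQ=Q'T$ there.

### 2.3. Aliasing

The following algebraic statement is the core of the argument. It is proved in Appendix C.

**Proposition 4.** *Under Assumption 1, every continuous operator $K$ on $\mathcal R$ satisfying (3) is a differential operator with coefficients in $\mathcal R$. Its order is at most a number $N$ depending only on $g$ and $h$.*

**Proposition 5.** *Let $\theta$ satisfy Assumptions 1, 2 and either 3 or 3′. Let $\theta'$ be an admissible model with the same law. Then $L'T=T(L+V)$ for an alias field $V$ of $\theta$. Under Assumption 3′, $V=0$.*

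*Proof.* By Propositions 1(i) and 2, Proposition 3 applies. Put $K=T^{-1}L'T-L$. Then $K1=0$. Also $\mathrm{ad}_h^3K=0$, since $L$ and $L'$ have order two and $Th=h'T$.

The operator $T^{-1}L'T$ preserves $E_\mu$, and its exponential there is $Q$. By Assumption 2, $L$ has a single eigenvalue $\lambda$ on $E_\mu$, so that $L=\lambda+\log(e^{-\lambda}Q)$ is a polynomial in $Q$ there. Hence

$$[L,K]=0\quad\text{and}\quad e^K=I\qquad\text{on each }E_\mu. \tag{5}$$

By Lemma 2, $\mathcal E$ is dense in $\mathcal R$. Thus (3) holds, and $K$ is a formal differential operator of order at most $N$.

Under Assumption 3′, $K=cL$ with $c$ real. Since $L$ has eigenvalues with negative real part, (5) forces $c=0$.

Now suppose that Assumption 3 holds. The elements of $\mathcal E$ are then analytic. For $\phi\in\mathcal E$, regard $K\phi$ as an element of $\mathcal E$, and hence as a function on $M$. Let $J$ be the bundle of $N$-jets, of rank $r$. For $\phi_0,\dots,\phi_r\in\mathcal E$, the determinant of the sections $(j^N\phi_i,K\phi_i)$ of $J\oplus\mathbb C$ is analytic. Its Taylor series at $x_0$ is zero, so it vanishes identically.

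By Lemma 2, the $N$-jets of $\mathcal E$ span every fibre of $J$. Therefore $K\phi(x)$ is a linear function of $j^N\phi(x)$, which depends analytically on $x$ by Cramer's rule. In other words, $K$ is the Taylor expansion of a real differential operator $V$ on $M$, and $V=K$ on $\mathcal E$. By density, $V$ commutes with $L$.

Suppose that $V\ne0$, and let $k$ be its order and $a(x,\xi)$ its real principal symbol. The small-time expansion of the heat kernel may be differentiated term by term (Berline *et al.* 1992, Theorem 2.30). This gives

$$\operatorname{tr}(V^2P_t)\sim(-1)^kt^{-k-d/2}(2\pi)^{-d}\int_{T^*M}a(x,\xi)^2e^{-|\xi|_g^2}\,dx\,d\xi,\qquad t\to0. \tag{6}$$

We bound the same trace using eigenvalues. If $L\phi=\lambda\phi$ and $\|\phi\|_{L^2(\nu)}=1$, then $\operatorname{Re}\lambda=-\|\nabla\phi\|^2$. Also $|\operatorname{Im}\lambda|\le C\|\nabla\phi\|$, because $L-L^*$ is a vector field. The same holds for $L'$. The eigenvalues of $V$ on $E_\mu$ are differences $\lambda'-\lambda$ with $\operatorname{Re}\lambda'=\operatorname{Re}\lambda$, so they are $O(|\operatorname{Re}\lambda|^{1/2})$.

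Compute the trace in an orthonormal basis adapted to an increasing sequence of finite sums of the $E_\mu$ which exhausts $\mathcal E$. Counting eigenvalues with multiplicity and using Schur's inequality, we obtain

$$|\operatorname{tr}(V^2P_t)|\le C\sum_\lambda|\operatorname{Re}\lambda|e^{t\operatorname{Re}\lambda}\le \frac Ct\sum_\lambda|e^{t\lambda/4}|^2\le\frac Ct\|P_{t/4}\|_{\rm HS}^2\le Ct^{-1-d/2}.$$

Comparison with (6) gives $k\le1$. As $V1=0$, $V$ is a vector field. By (5), its flow at time one fixes every function in $\mathcal E$, so it is the identity. □

### 2.4. Identifiability and consistency of the maximum likelihood estimator

**Theorem 1.** *Let $\theta$ satisfy Assumptions 1, 2 and either 3 or 3′. An admissible model, on any compact manifold, has the same law as $\theta$ if and only if it is a copy of $\theta$. Under Assumption 3′, or if $L$ commutes with no non-zero vector field, such a model differs from $\theta$ only by a diffeomorphism.*

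*Proof.* Let $\theta'$ be admissible with the same law, and let $V$ be given by Proposition 5. Put $\bar L=L+V$ and $\bar P_t=e^{t\bar L}$. Passing from $L$ to $\bar L$ does not change $Q$, $\nu$ or $\Gamma$. Define

$$\mathcal G=\{(u,u')\in L^2(\nu)\times L^2(\nu'):\ \langle v_w,u\rangle=\langle v'_w,u'\rangle\text{ for all }w\}.$$

This closed subspace contains the pairs $(u_w,u'_w)$. It is stable under $(h,h')$ and $(Q,Q')$, and hence under $(\Pi_\mu,\Pi'_\mu)$. By (4), it contains $(\phi,T\phi)$ for every $\phi\in\mathcal E$. Since $\theta'$ is minimal, the first component of an element of $\mathcal G$ determines the second. Therefore $\Pi'_\mu u'=T\Pi_\mu u$ whenever $(u,u')\in\mathcal G$.

For such a pair, consider

$$F(t)=\langle v_w,\bar P_tu\rangle-\langle v'_w,P'_tu'\rangle .$$

The principal part of $\tilde F$ at a point $\lambda$ is unchanged if $(u,u')$ is replaced by $(\Pi_\mu u,T\Pi_\mu u)$, with $\mu=e^\lambda$. After this replacement $F$ vanishes, because $P'_tT=T\bar P_t$ on $E_\mu$. So $\tilde F$ has no pole, and $F=0$ by Lemma 1(i). Thus $\mathcal G$ is stable under $(\bar P_t,P'_t)$ for all $t\ge0$.

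The smooth pairs in $\mathcal G$ are therefore stable under $(\bar L,L')$, and by (2) under each $(\Phi_i,\Phi'_i)$. Hence $(p(\Phi),p(\Phi'))\in\mathcal G$ for every polynomial $p$. Taking $w=1$ shows that $\Phi$ under $\nu$ and $\Phi'$ under $\nu'$ have the same distribution.

As $\theta$ is separating, $U:f(\Phi)\mapsto f(\Phi')$ is an isometry defined on all of $L^2(\nu)$. Its graph lies in $\mathcal G$, and so equals $\mathcal G$. Its range contains $\mathcal U'$, so it is unitary. It is multiplicative on bounded functions, sends $h$ to $h'$, and satisfies $U\bar P_t=P'_tU$.

By elliptic regularity, $C^\infty(M)$ is the intersection of the domains of the powers of $\bar L$, and likewise for $M'$. So $U$ is an algebra isomorphism from $C^\infty(M)$ onto $C^\infty(M')$. Such an isomorphism is composition with a diffeomorphism, which here carries $(L',h')$ to $(\bar L,h)$. The converse was noted after Definition 2. □

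**Remark 1.** If $\theta'$ is minimal, the two noises may have arbitrary unknown distributions, at the price of an additive constant in $h$. We adapt the argument of Gassiat *et al.* (2020). Put $\Lambda(\tau_0,\dots,\tau_n)=E\exp\sum_i\tau_ih(X_i)$ and $Z(\tau)=Ee^{\tau h(X_0)}$. Comparing characteristic functions near the origin and continuing analytically gives

$$\Lambda\prod_iZ'(\tau_i)=\Lambda'\prod_iZ(\tau_i),$$

where primes still refer to $\theta'$. If $Z'/Z$ had a pole $\tau_0$, then $\Lambda(\tau_0,\cdot)$ would vanish identically, and $e^{\tau_0h}$ would annihilate the dense space $Q\mathcal U$. By symmetry, $Z'/Z$ has no zero either. Hadamard's theorem gives $Z'/Z=e^{c\tau}$, so $\{h'(X'_n)\}$ has the law of $\{h(X_n)+c\}$. The identification of $(M,g,b,h)$ uses nothing else about the noise.

We turn to estimation. Let $\Theta$ be a finite disjoint union of sets of admissible models. Each set is carried by a fixed manifold, and is compact for the $C^\infty$ topology on $(g,b,h)$ and the usual topology on $\sigma>0$. The sets may be infinite-dimensional, and the manifolds may have different dimensions. Let $\hat\theta_n$ maximize over $\Theta$ the likelihood of $Y_1,\dots,Y_n$, computed with an arbitrary fixed value of $X_0$ on each manifold.

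**Theorem 2.** *Let the true model $\theta^*\in\Theta$ satisfy the assumptions of Theorem 1, and let $X_0$ have any distribution. Almost surely, the distance from $\hat\theta_n$ to the set of copies of $\theta^*$ in $\Theta$ tends to zero. In particular, the estimated state space is diffeomorphic to the true one for all large $n$.*

*Proof.* We use the block form of Wald's argument, as in Douc *et al.* (2011). The density of $Q$ with respect to $\nu$ lies in $[C^{-1},C]$, uniformly on $\Theta$. So we may suppose the data stationary, and the likelihood is within a factor $C$ of the stationary density $p_\theta$. Also, $p_\theta(y_1^{n+m})$ is within a factor $C$ of $p_\theta(y_1^n)p_\theta(y_{n+1}^{n+m})$.

Suppose that $\theta$ is not a copy of $\theta^*$. By Theorem 1 their laws differ. Being ergodic, these laws are mutually singular, so the Kullback–Leibler divergence between their $m$-dimensional marginals tends to infinity. The function $\log p_\theta(y_1^m)$ is continuous in $\theta$ and uniformly $O(1+|y_1^m|^2)$. Hence there are $m$ and a neighbourhood $O$ of $\theta$ such that

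$$E\sup_{\vartheta\in O}\log(p_\vartheta/p_{\theta^*})(Y_1^m)<-2\log C-1 .$$

Cutting the sample into blocks of length $m$, the ergodic theorem gives

$$\limsup_n\ \frac1n\sup_{\vartheta\in O}\log(p_\vartheta/p_{\theta^*})(Y_1^n)\le-\frac1m\quad\text{a.s.}$$

Finitely many such neighbourhoods cover the complement of any open neighbourhood of the set of copies. □

### 2.5. Examples

**Example 1** *Superposed oscillators.* On $M=\mathbb R^d/\mathbb Z^d$, let

$$L=\sum_i\rho_i\partial_i^2+b\cdot\nabla,\qquad h(x)=\sum_i\eta_i(x_i),$$

with constants $\rho_i>0$ and any analytic $b$. Suppose that each waveform $\eta_i$ is analytic, with a unique non-degenerate maximum at $0$. Assumption 1 says that the numbers $\rho_i\,\partial^2\eta_i(0)$ are distinct and that every $\partial^3\eta_i(0)$ is non-zero. The pure cosine in the first example of Douc and Matias is excluded, but $\cos2\pi x+\epsilon\sin^32\pi x$ is allowed for small $\epsilon\ne0$.

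Outside countably many sampling intervals, the noisy sum identifies the number of oscillators and, up to a change of coordinates, $h$ and the dynamics. The alias fields are the constant vectors $V\in\mathbb Z^d$ with $\partial_Vb=0$. For constant $b$, this is the classical aliasing of each frequency. For the Kuramoto drift $b_i=\omega_i+\sum_jc_{ij}\sin2\pi(x_j-x_i)$, with a connected coupling graph, only $V\in\mathbb Z(1,\dots,1)$ remains. All differences $\omega_i-\omega_j$ are then identified, however far they exceed the Nyquist frequency.

**Example 2** *A symmetric peak.* On the round two-dimensional sphere, let $h$ be the height. Let $b=\omega(h)\partial_\varphi$, where $\varphi$ is the longitude and $\omega$ is a polynomial. The law of $\{h(X_t)\}$ does not depend on $\omega$. All these models are analytic and single-peaked, and the one with $\omega=0$ satisfies Assumption 2. Those with non-constant $\omega$ are not copies of it. So Assumption 1 cannot be weakened to the existence of a single peak.

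## 3. Asymptotic normality of the maximum likelihood estimator

Now fix $M$, and let $(g,b,h,\sigma)$ depend smoothly on a parameter in a neighbourhood of a compact set $\Theta\subset\mathbb R^p$. Let $\theta^*$ be interior to $\Theta$, and let $I_n$ be the Fisher information at $\theta^*$ of $n$ stationary observations. Given $a\in\mathbb R^p$, an index $s$ refers to $\theta^*+sa$, and a dot denotes the derivative at $s=0$.

Call $a$ *trivial* if there is a smooth vector field $W$ such that

$$\dot L=[W,L],\qquad\dot h=Wh,\qquad\dot\sigma=0 .$$

These are the directions tangent to changes of coordinates.

**Theorem 3.** *Let $\theta^*$ be separating and satisfy Assumption 2. Then $a^TI_na=o(n)$ if and only if $a$ is trivial.*

*Proof.* If $a$ is trivial, pull back the model with index $s$ by the flow of $W$ at time $-s$. The laws are unchanged, and the new coefficients have zero derivative at $s=0$. So the score in the direction $a$ vanishes.

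Conversely, suppose that $a^TI_na=o(n)$. As in Douc (2005), we first pass to finitely many observations. Let $f=\exp\sum_{i=0}^r\tau_iY_i$. By uniform ergodicity, the average of $n$ shifts of $f$ has variance $O(1/n)$. The Cramér–Rao inequality then shows that $E_sf$ has zero derivative at $s=0$. For $r=0$, this reads $\sigma\dot\sigma\tau^2+O(\tau)=0$ as $\tau\to\infty$, so $\dot\sigma=0$.

It follows that the derivative of $\nu_s(P^s_{t_1}h_s\cdots P^s_{t_m}h_s1)$ vanishes for integer $t_i$. By Duhamel's formula, Lemma 1(ii) applies to each variable in turn, with $D=\dot L$. So the derivative vanishes for all $t_i\ge0$.

Let $\mathcal B$ be the algebra of families of operators $B=(B_s)$ generated by the $P^s_t$, by $L_s$, and by the multiplications by $f(\Phi_s)$, where $f$ is a smooth function of finitely many coordinates. Then

$$\partial_s\,\nu_s(B_s1)\big|_{s=0}=0\qquad\text{for all }B\in\mathcal B. \tag{7}$$

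For polynomial $f$, this follows from (2) by differentiating in the $t_i$. The general case follows by polynomial approximation in $C^k$ on compact sets.

Suppose that $B_01=0$. Applying (7) to $p(\Phi_s)B_s$ shows that $\dot B1$ annihilates $\mathcal A$, so $\dot B1=0$. Hence $\delta(B_01)=\dot B1$ defines a linear map from $\mathcal D=\{B_01:B\in\mathcal B\}$ to $C^\infty(M)$. The space $\mathcal D$ contains $\mathcal U$, so it is dense in $C^\infty(M)$. We have $\delta1=0$ and

$$\delta(Lu)=L\delta u+\dot Lu,\qquad \delta(f(\Phi)u)=f(\Phi)\,\delta u+df(\dot\Phi)\,u. \tag{8}$$

By the constant rank theorem, there is a dense set of points $x$ at which $\Phi$ is an immersion and $\Phi^{-1}(\Phi(x))=\{x\}$. Fix such a point. By compactness, a finite collection $\Psi$ of the $\Phi_i$ has the same two properties.

Given $u\in\mathcal D$, choose a smooth $f$ with $u=f(\Psi)$ near $x$. Choose a cut-off $\chi$, equal to one near $\Psi(x)$, such that $\chi(\Psi)(u-f(\Psi))=0$ on $M$. Applying $\delta$ and evaluating at $x$ gives

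$$\delta u(x)=df(\dot\Psi(x)).$$

Taking $u=0$, with $f$ any function vanishing on the image of a neighbourhood of $x$, shows that $\dot\Psi(x)=d\Psi(W_x)$ for a tangent vector $W_x$. Thus $\delta u(x)=W_xu$ for all $u\in\mathcal D$.

Near any point of $M$, some $u_1,\dots,u_d\in\mathcal D$ form a chart. There $\sum_i(\delta u_i)\,\partial/\partial u_i$ extends $W$ smoothly. So $\delta$ is the restriction of a smooth vector field $W$, and (8) gives $\dot L=[W,L]$ and $\dot h=Wh$. □

**Theorem 4.** *Suppose that the models in $\Theta$ are admissible and that $\theta^*$ satisfies the assumptions of Theorem 1. Suppose also that no other element of $\Theta$ is a copy of $\theta^*$, and that no direction $a\ne0$ is trivial. Then $I=\lim n^{-1}I_n$ is positive definite and, under the stationary law,*

$$n^{1/2}(\hat\theta_n-\theta^*)\to N(0,I^{-1})\quad\text{weakly}.$$

*Proof.* We apply the theorem of Douc *et al.* (2004), in the form given by Douc (2005, equation (1) and Theorem 2). It requires transition densities bounded above and below, with bounded first and second logarithmic derivatives in $\theta$. It also requires boundedness, smoothness, moment and domination conditions on the observation densities, and identifiability at $\theta^*$. It asserts that $I$ exists, and that the displayed convergence holds if $I$ is non-singular.

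The conditions on the densities hold for heat kernels, and for Gaussian densities whose means and variances range over a compact set. Theorem 1 gives identifiability, and Theorem 3 gives non-singularity. □

The two conditions on the parametrization are necessary, the first for identifiability and the second for the invertibility of $I$.

In Example 1, keep the peaks at $0$, and let $a$ be trivial. The second-order coefficients of $[W,L]$ are constant and have mean zero, so they vanish. Then $W$ is a Killing field of a flat torus, and hence constant. Since $\nabla\dot h(0)=0$ and the Hessian is non-singular, $W=0$. So, under Assumptions 1–3, $I$ is invertible as soon as $\theta\mapsto(\rho,b,h,\sigma)$ has injective differential at $\theta^*$.

## Appendix A. Sampling and completeness

*Proof of Lemma 1.* Let $R_z=(z-L)^{-1}$. The two kinds of term have transforms $\langle v,R_zu\rangle$ and $\langle v,R_zDR_zu\rangle$. In any sector $|\arg z|\le\pi-\epsilon$, the norm of $b(z-\Delta_g)^{-1}$ is $O(|z|^{-1/2})$. For large $z$ in the sector, a Neumann series gives $\|R_z\|=O(1/|z|)$ and $\|DR_z\|=O(1)$. So $\tilde F(z)=O(1/|z|)$ there.

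The operator $R_1$ maps $L^2$ into $H^2$, so it belongs to a Schatten class. Moreover,

$$R_z=R_1(I+(z-1)R_1)^{-1}.$$

Let $\Xi(z)$ be the regularized determinant of $I+(z-1)R_1$. By Carleman's inequality, $\Xi(z)$ and $\Xi(z)(I+(z-1)R_1)^{-1}$ are entire functions of finite order (Dunford and Schwartz 1963, Section XI.9). Hence $\tilde F$ is a quotient of entire functions of finite order.

In case (i), $\tilde F$ is itself entire of finite order. The Phragmén–Lindelöf principle, applied in a narrow sector around the negative axis, shows that it is bounded. It tends to zero along the positive axis, so it vanishes.

In case (ii), choose $r>0$ such that no pole has real part $-r$. Move the inversion contour to a long vertical segment of $\operatorname{Re}z=-r$, continued by rays in the directions $e^{\pm3\pi i/4}$. Only finitely many poles are crossed, and

$$F(t)=\sum_{\operatorname{Re}\lambda>-r}p_\lambda(t)e^{\lambda t}+O(e^{-rt}),\qquad t\ge1 .$$

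Here $p_\lambda$ is a polynomial, which is non-zero if $\lambda$ is a pole. The numbers $e^\lambda$ are distinct and have modulus greater than $e^{-r}$. So the sum can be $O(e^{-rt})$ along the integers only if every $p_\lambda$ vanishes. As $r$ may be arbitrarily large, case (i) applies. □

*Proof of Lemma 2.* (i) If $v$ annihilates $\mathcal E$, then $\langle v,R_zu\rangle$ has no pole, for any $u$. Lemma 1(i) gives $\langle v,u\rangle=0$.

(ii) Let a distribution $\omega$ annihilate the subspace. Since $Q:L^2\to C^\infty$ is continuous, $\omega$ annihilates $QL^2$. For smooth $u$, the function $\omega(P_tu)$ is analytic for $t>0$ and vanishes for $t\ge1$. Letting $t\to0$ gives $\omega(u)=0$.

(iii) The elements of $\mathcal E$ with zero Taylor series at a given point form an $L$-stable space. If it is non-zero, it contains an eigenfunction. But on a connected manifold, a solution of $|\Delta_g\phi|\le C(|\phi|+|\nabla\phi|)$ which vanishes to infinite order at a point is zero (Aronszajn 1957). □

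## Appendix B. Comparison of two models at their peaks

*Proof of Proposition 3.*

*Step 1.* As Douc and Matias observe, $2\tau^{-2}\log Ee^{\tau Y_0}\to\sigma^2$ as $\tau\to\infty$. So $\sigma'=\sigma$. Dividing characteristic functions shows that $\{h(X_n)\}$ and $\{h'(X'_n)\}$ have the same law. Subtracting a common constant, we may suppose that $\max h=\max h'=0$.

The variable $u_{\bar w}(X_0)$ is the conditional expectation, given $X_0$, of a polynomial in the $h(X_n)$, $n\ge0$. The same holds for $v_w(X_0)$, with $n\le0$. By the Markov property,

$$\int e^{\tau h}v_wu_{\bar w}\,d\nu=\int e^{\tau h'}v'_wu'_{\bar w}\,d\nu'\qquad\text{for all }\tau,w,\bar w. \tag{9}$$

Let $\nu_\tau$ and $\nu'_\tau$ be the probabilities proportional to $e^{\tau h}\nu$ and $e^{\tau h'}\nu'$. They have the same normalizing constant $Z(\tau)$.

*Step 2.* We show that if $\theta'$ is minimal, it is single-peaked. Let $\nu'_\infty$ be a limit point of $\nu'_\tau$ as $\tau\to\infty$. By (9),

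$$\nu'_\infty(v'_wu'_{\bar w})=v_w(x_0)u_{\bar w}(x_0)=\nu'_\infty(v'_w)\,\nu'_\infty(u'_{\bar w}).$$

By Lemma 2(ii), $\nu'_\infty$ is multiplicative on continuous functions. So it is the unit mass at a maximum $x'_0$ of $h'$, and $u'_w(x'_0)=u_w(x_0)$, $v'_w(x'_0)=v_w(x_0)$.

Take a Euclidean embedding of $M'$ which vanishes at $x'_0$. Approximate its components in $C^1$ by functions $u'_i\in\mathcal U'$ and $v'_i\in\mathcal V'$ vanishing at $x'_0$. Then $\sum_iu'_iv'_i\ge c\,\mathrm{dist}(\cdot,x'_0)^2$ with $c>0$. The corresponding $u_i,v_i$ vanish at $x_0$, so (9) gives

$$\nu'_\tau(\mathrm{dist}(\cdot,x'_0)^2)=O(1/\tau). \tag{10}$$

Half of the mass of $\nu'_\tau$ therefore lies in a ball of radius $C\tau^{-1/2}$, whence $Z(\tau)=O(\tau^{-d'/2})$. A singular Hessian at $x'_0$ would give $\tau^{d'/2}Z(\tau)\to\infty$, by rescaling and Fatou's lemma. A neighbourhood of a second maximum would contribute at least $c\tau^{-d'/2}$ to $Z(\tau)$, contradicting (10). From now on, both models are single-peaked.

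*Step 3.* Laplace's method gives, for smooth $u$ and $v$,

$$\int e^{\tau h}vu\,d\nu\sim\sum_{n\ge0}\tau^{-n-d/2}\beta_n(\mathrm jv,\mathrm ju),$$

where the $\beta_n$ are bilinear forms on $\mathcal R$. Taking $u=v=1$ in both models shows that $d'=d$.

Choose Morse coordinates in which $h=-|x|^2$, and absorb the density of $\nu$ into $v$. Write a series as $\sum_{j,l}|x|^{2j}H_{j,l}$, with $H_{j,l}$ harmonic and homogeneous of degree $l$. By orthogonality of spherical harmonics, $\beta_n$ pairs the component $(j,l)$ only with the component $(n-j-l,l)$, and that pairing is non-degenerate.

The right kernel $\mathcal N_n$ of $\beta_n$ therefore consists of the series with $H_{j,l}=0$ for $j+l\le n$. These spaces decrease, their codimension $r_n$ depends only on $n$ and $d$, and

$$\mathfrak m^{2n+1}\subset\mathcal N_n\subset\mathfrak m^{n+1}. \tag{11}$$

The left kernel has the same codimension and satisfies the same inclusions.

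By minimality and Lemma 2(ii), $\mathrm j\mathcal U$ and $\mathrm j\mathcal V$ are dense in $\mathcal R$. So the form $(w,\bar w)\mapsto\beta_n(\mathrm jv_w,\mathrm ju_{\bar w})$ has rank $r_n$. By (9), it equals the corresponding primed form. This forces $\mathrm j\mathcal U'$ and $\mathrm j\mathcal V'$ to map onto the quotients of $\mathcal R'$ by the right and left kernels of $\beta'_n$.

Consequently, the two surjections $w\mapsto\mathrm ju_w \bmod\mathcal N_n$ and $w\mapsto\mathrm ju'_w\bmod\mathcal N'_n$ have the same kernel, namely the right kernel of the common form. They induce compatible isomorphisms $\mathcal R/\mathcal N_n\to\mathcal R'/\mathcal N'_n$. By (11), their inverse limit is a linear homeomorphism $T$ with $T\mathrm ju_w=\mathrm ju'_w$. In particular, $T1=1$. The identity $Th=h'T$ holds on $\mathrm j\mathcal U$, and so everywhere.

*Step 4.* Summing $z^{-k-1}$ times the identity $T\mathrm jQ^ku_w=\mathrm jQ'^ku'_w$ gives

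$$T\,\mathrm j(z-Q)^{-1}u_w=\mathrm j(z-Q')^{-1}u'_w,\qquad|z|>1 .$$

Each coefficient involves finitely many derivatives. Since $Q$ and $Q'$ are smoothing, it is meromorphic in $z\ne0$. Taking residues proves (4).

It remains to show that $\theta'$ is minimal. If $\Pi'_\mu\mathcal U'\ne E'_\mu$, some non-zero $\psi$ in the range of $(\Pi'_\mu)^*$ annihilates $\mathcal U'$. As $\mathcal U'$ is stable under $h'$, we have $\int e^{\tau h'}\psi u'_w\,d\nu'=0$ for all $\tau$ and $w$. Since $\mathrm j\mathcal U'$ is dense, $\mathrm j\psi$ lies in the left kernel of every $\beta'_n$. Thus $\mathrm j\psi=0$, contrary to Lemma 2(iii) for the reversed model.

The closure of $\mathcal U'$ therefore contains $\mathcal E'$, and is all of $L^2(\nu')$. Reversing time gives the same conclusion for $\mathcal V'$. □

## Appendix C. Locality of commuting operators

*Proof of Proposition 4.* Step 1 was suggested by the relation $e(z)^{k+1}=0$ in integrable representations of affine $\mathfrak{sl}_2$ (Lepowsky and Primc 1985). No result from that theory is needed. We suppose that $h(x_0)=0$.

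*Step 1.* For $f\in\mathcal R$, put

$$e=\mathrm{ad}_f,\qquad \ell=\mathrm{ad}_L,\qquad k=[\ell,e],\qquad \bar e=\mathrm{ad}_{\Gamma(f,f)}.$$

By (2), $[k,e]=2\bar e$, and $\bar e$ commutes with $e$. Induction gives

$$ke^n=e^nk+2ne^{n-1}\bar e,\qquad \ell e^n=e^n\ell+ne^{n-1}k+n(n-1)e^{n-2}\bar e. \tag{12}$$

Apply these to $K$, with $n=3$ and $n=4$ respectively. Since $\ell K=0$, eliminating $e^3kK$ gives

$$3e^2\bar eK=(k-\tfrac14\ell e)\,e^3K. \tag{13}$$

Let $H(t)=\sum_{n\ge0}t^nh_n$ be the formal solution of the Hamilton–Jacobi equation

$$\partial_tH=\Gamma(H,H),\qquad H(0)=h.$$

Its coefficients $h_n$ belong to $\mathcal A$. Identity (13) holds with $f=H(t)$, as an identity of formal series in $t$. Its left-hand side is then the derivative of $S(t)=\mathrm{ad}_{H(t)}^3K$. So $S$ solves a homogeneous linear differential equation with $S(0)=0$, and its coefficients vanish one after another:

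$$\Big(\sum_nt^n\,\mathrm{ad}_{h_n}\Big)^3K=0. \tag{14}$$

The operators $\mathrm{ad}_{h_n}$ commute. In the polynomial ring $\mathbb R[z_0,z_1,\dots]$, consider the ideal generated by the coefficients of $(\sum_nt^nz_n)^3$. Every prime ideal containing it contains all the $z_n$, since power series over an integral domain have no zero divisors. So it contains a power of any given finite linear combination of the $z_n$.

By (14), for each $f$ in the linear span of the $h_n$, some power of $\mathrm{ad}_f$ annihilates $K$. The exponent does not depend on $K$ or on $b$.

*Step 2.* In normal coordinates which diagonalize the Hessian, the quadratic part of $h$ is $q=\frac14\sum_ia_ix_i^2$. By Assumption 1, the $a_i$ are distinct and non-zero, and the coefficient $c_i$ of $x_i^3$ in $h$ is non-zero.

The metric is Euclidean up to $O(|x|^2)$, so the terms of degree two and three in $H(t)$ can be computed as in flat space. The quadratic part of $H(t)$ is

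$$\frac14\sum_i\frac{a_i}{1-a_it}\,x_i^2,$$

and the coefficient of $x_i^3$ is $c_i(1-a_it)^{-3}$. By Vandermonde's determinant, the span of $h_0,\dots,h_{d-1}$ contains elements

$$f_i=x_i^2+O(|x|^3),\qquad 1\le i\le d .$$

Let $f_0$ be the coefficient of $t^n$ in $H(t)\prod_i(1-a_it)$, with $n$ large. Its quadratic part vanishes. The generating function of its $x_i^3$ coefficient is rational, with a double pole at $1/a_i$ and no other pole. So, for large $n$, the cubic part $c$ of $f_0$ contains every $x_i^3$. In particular, the $2^d$ polynomials $c(\pm x_1,\dots,\pm x_d)$ are distinct.

*Step 3.* Let $\mathcal R_0=\mathbb R[[f_1,\dots,f_d]]\subset\mathcal R$. By successive approximation, the $2^d$ square-free monomials generate $\mathcal R$ as a module over $\mathcal R_0$.

The powers $1,f_0,\dots,f_0^{2^d-1}$ are linearly independent over $\mathcal R_0$. Otherwise, the terms of lowest degree in a relation would give a non-trivial equation for $c$, of degree less than $2^d$, with coefficients in $\mathbb R[x_1^2,\dots,x_d^2]$. This equation would have $2^d$ distinct roots.

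These powers therefore span $\mathcal R$ over the field of fractions of $\mathcal R_0$. So for each $u\in\mathcal R$ there are $p,a\in\mathcal R_0[f_0]$ with $a\ne0$ and $au=p$.

*Step 4.* By Step 1, there is $N$ such that

$$\mathrm{ad}_{u_0}\cdots\mathrm{ad}_{u_N}K=0 \tag{15}$$

whenever the $u_j$ are among $f_0,\dots,f_d$. Let $l_a$ and $r_a$ denote left and right multiplication of operators by $a$. All these maps commute, and

$$\mathrm{ad}_{au}=l_a\,\mathrm{ad}_u+r_u\,\mathrm{ad}_a. \tag{16}$$

So (15) extends to polynomials in the $f_i$ and, by continuity of $K$, to $\mathcal R_0[f_0]$.

For arbitrary $u_j\in\mathcal R$, write $a_ju_j=p_j$ as in Step 3. Then (16) gives $l_{a_j}\mathrm{ad}_{u_j}=\mathrm{ad}_{p_j}-r_{u_j}\mathrm{ad}_{a_j}$. Hence the left-hand side of (15) vanishes after multiplication by $a_0\cdots a_N$. As $\mathcal R$ is an integral domain, (15) holds for all $u_j\in\mathcal R$. This property characterizes differential operators of order at most $N$. □

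## Appendix D. Verification of the assumptions

*Proof of Proposition 1(i).* The functions $f_1,\dots,f_d$ of Appendix C belong to $\mathcal A$. So does $G=\det(\Gamma(f_i,f_j))$, which is analytic and not identically zero. The open set $\{G\ne0\}$ thus has full measure. Let $x$ belong to it, and suppose that $\Phi(y)=\Phi(x)$.

The $f_i$ form a chart at both points. Each $\partial/\partial f_i$ is a combination of the $\Gamma(f_j,\cdot)$ with coefficients in $\mathcal A[1/G]$, so it preserves this algebra. Hence every element of $\mathcal A$ has the same Taylor series at $x$ and at $y$ in these charts.

By analyticity, the local map $\kappa$ defined by $\kappa(x)=y$ and $f_i\circ\kappa=f_i$ preserves $h$ and the $\Gamma(f_i,f_j)$. It is therefore a local isometry. A local isometry between complete analytic Riemannian manifolds can be continued along any path (Helgason 1978, Chapter I, Section 11). Continue $\kappa$ along a path from $x$ to $x_0$.

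The continuation preserves $h$, so it fixes $x_0$ and is orthogonal in normal coordinates. It preserves $q$, so it can only change the signs of the coordinates. It preserves the coefficients $c_i$, so it is the identity. By uniqueness of continuation, $y=x$. □

*Proof of Proposition 1(ii).*

*Step 1.* Assumption 1 is open and dense in $h$, since it can be arranged by a small perturbation near a maximum. Put $\phi_0=h$ and $\phi_{k+1}=\Gamma(h,\phi_k)$. Then $\phi_1=|\nabla h|^2$ and, for $k\ge2$,

$$\phi_k=2\nabla^kh(\nabla h,\dots,\nabla h)+\text{a function of the }(k-1)\text{-jet of }h.$$

So $(\phi_0,\dots,\phi_{2d})$ is a submersion on the set of $2d$-jets with $dh\ne0$. The pairs of such jets, at distinct points, with equal images form a submanifold of codimension $2d+1$.

By the multijet transversality theorem (Golubitsky and Guillemin 1973, Theorem II.4.13), the two-point jet of $h$ is transverse to it for a residual set of $h$. As pairs of points have dimension $2d$, it then avoids it. Generically $h$ also has finitely many critical points, and $\phi_1$ distinguishes them from all other points. This gives Assumption 3′(i).

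*Step 2.* Fix $g$ and $h$. Let $\mathcal K$ be the space of formal differential operators satisfying (3). By Proposition 4, their order is at most $N$, whatever the drift. In the coordinates of Appendix C, give $x^\alpha\partial^\beta$ the degree $|\alpha|-|\beta|$, and write $K=\sum_{m\ge-N}K_m$. Each component ranges over a finite-dimensional space. The lowest component of $L$ is the flat Laplacian $\Delta$.

We claim that $\mathrm{ad}_\Delta$ is injective in each degree $m\ge1$. Let $B\ne0$ have degree $m$ and commute with $\Delta$. Use (12) with $L=\Delta$ and $f=|x|^2$, so that $kB=4mB$ and $\bar e=4e$. If $n\ge1$ is the least integer with $e^nB=0$, then

$$0=\ell e^nB=4n(m+n-1)e^{n-1}B,$$

and so $m\le0$.

The equation $[L,K]=0$ expresses $[\Delta,K_m]$ through the lower components. Fix a left inverse of $\mathrm{ad}_\Delta$ in each positive degree. Then each $K_m$, $m\ge1$, becomes a linear function of $(K_j)_{j\le0}$, continuous in $b$. In particular, $\mathcal K$ is finite-dimensional.

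Moreover, $\{K\in\mathcal K:K1=0\}$ is the solution space of linear equations in finitely many unknowns, with coefficients continuous in $b$. Its dimension is upper semicontinuous, and it always contains $L$. So Assumption 3′(ii) is open.

*Step 3.* Let $\mathcal Z=\{u\in\mathcal R:Lu=0\}$. We show that, for $d\ge2$, an element $K\ne0$ of $\mathcal K$ with finite rank on $\mathcal Z$ is a multiple of $L$. Its lowest component $B$ satisfies $[\Delta,B]=0$ and $\mathrm{ad}_q^3B=0$.

Since $\Delta$ is onto on polynomials, every homogeneous harmonic polynomial is the lowest term of an element of $\mathcal Z$. So $B$ annihilates these polynomials in all large degrees. Otherwise $K\mathcal Z$ would contain series with infinitely many different orders of vanishing.

Let $B_j(x,\zeta)$ be the part of order $j$ of the symbol of $B$. For complex $\zeta$ with $\sum_i\zeta_i^2=0$ and all large $n$,

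$$0=B(\zeta\cdot x)^n=\sum_jn(n-1)\cdots(n-j+1)B_j(x,\zeta)(\zeta\cdot x)^{n-j}.$$

Hence every $B_j$ vanishes on this cone. As $\sum_i\zeta_i^2$ is square-free, $B=A\Delta$ for a differential operator $A$ with polynomial coefficients.

Such operators form a ring without zero divisors, so $[\Delta,A]=0$. Conjugation by $e^{\tau q}$ turns $B$ into a polynomial in $\tau$ of degree at most two, and $\Delta$ into one of degree exactly two. Therefore $[q,A]=0$.

By (2), $A$ commutes with $\sum_ia_i^nx_i^2$ for all $n\ge1$, and so with each $x_i^2$. Thus $A$ has order zero. Since it commutes with $\Delta$, it is a constant. If $K-AL$ were non-zero, the same argument would show that its lowest component has degree $-2$, which is impossible.

*Step 4.* There is $u\in\mathcal Z$ such that $K\in\mathcal K$ and $Ku=0$ imply $K\in\mathbb RL$.

For $d\ge2$, we use an argument going back to Amitsur (1965). Choose $u$ maximizing $\dim\mathcal Ku$, and suppose that $Ku=0$ with $K\notin\mathbb RL$. By Step 3, there is $u_1\in\mathcal Z$ with $Ku_1\notin\mathcal Ku$. Then $\dim\mathcal K(u+su_1)>\dim\mathcal Ku$ for small $s\ne0$, a contradiction.

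For $d=1$, the equations $\mathrm{ad}_q^3B=0$ and $[\partial^2,B]=0$ show that a lowest component is a multiple of $1$, $\partial$ or $\partial^2$. So $\mathcal K$ is spanned by $1$, $L$ and at most one operator $K$ with lowest component $\partial$. If there is none, take $u=1$. Otherwise $K$ preserves $\mathcal Z$ and sends the solution $x+\cdots$ to $1+\cdots$. It is not scalar on $\mathcal Z$, and any $u\ne0$ which is not an eigenvector will do.

*Step 5.* The property in Step 4 amounts to the non-vanishing of a minor. So it holds for $\varphi=1+\epsilon u$ for all but finitely many $\epsilon$. By Borel's lemma, $u$ is the Taylor series of a smooth function on $M$, which we also call $u$.

For small $\epsilon$, the generator with drift $b+2\nabla\log\varphi$ acts on $\mathcal R$ as $\varphi^{-1}L\varphi$. Its solutions of (3) are the operators $\varphi^{-1}K\varphi$ with $K\in\mathcal K$. Such an operator annihilates $1$ only if $K\varphi=0$, that is, only if $K\in\mathbb RL$. These drifts satisfy Assumption 3′(ii), and tend to $b$ as $\epsilon\to0$. □
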